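# Round-Preserving Quantum Lifting and Recovery of Hidden Permutation Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learner makes $r$ rounds of $b$ parallel queries to a random oracle and outputs an answer whose validity is certified by at most $k$ oracle entries. We prove that its success probability is at most $(Cr^2)^k$ times that of a classical learner with the same rounds, the same width, and fewer than $b+k$ queries in total. Here $C$ is an absolute constant. The loss does not depend on $b$, and for this classical budget it is optimal up to the value of $C$. The oracle may have arbitrary independent entries. It may also be a uniform permutation of $[N]$, with or without inverse queries, provided $N\ge32\max\{r^2b,k\}$. For fixed $r$ this allows linearly many permutation queries, far beyond the birthday bound.

As an application, we bound the number of pairs $(x,\pi^k(x))$ that a quantum learner can recover, for fixed $k$ and $r$ and any schedule of $o(N)$ forward queries. Whenever the bound tends to infinity, a classical learner attains it up to a constant factor. With equal batches, the quantum threshold for $m=o(N)$ pairs is $b\asymp(mN^{s-1})^{1/s}$, where $s=\lceil k/r\rceil$. The results count only queries. They do not give leading constants or bounds on distinguishing advantage.

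## 1 Introduction

Evaluating $\pi^k(x)$ for a hidden permutation takes $k$ queries, each depending on the one before. A learner with fewer than $k$ rounds can instead grow many short paths and hope that some of them join. Wan, Liu, and Hu [1] analyzed this process for classical learners with random labeled edges and one query batch. Their converse counts the walks that the transcript reveals. A quantum batch reveals no definite edges, so there is nothing to count. We ask whether superposition changes the threshold, and we answer through a theorem about all problems with short certificates.

Take $k=5$ and two rounds of $b$ queries. A classical learner grows $b$ paths of length two and needs three of them in a row. About $b^3/N^2$ such triples occur, so $b\asymp N^{2/3}$ suffices. Existing quantum tools do not reach this scale. The lifting theorems of [2, 3] produce a classical learner with $k$ sequential queries, which solves the problem outright. The parallel hash-chain bound of [7], for random functions, stops at $b\asymp N^{1/3}$. The compressed permutation oracle is known to be sound up to about $N^{1/2}$ queries [10]. We show that $N^{2/3}$ is also the quantum threshold.

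One difficulty is width. Guessing which queries matter costs a power of $b$. We instead follow a potential: the value of an optimal classical continuation from a random *record* of the quantum state. This potential is a global function of the record, but it is monotone and decreases only mildly under random deletions. These two properties reduce a batch of any width to an inequality on at most three registers (Lemma 4.2).

Another difficulty is the dependence among the entries of a permutation. We obtain the record by applying swap tests to random pairs of registers of the purified oracle. The tests are never performed during the run. We therefore do not simulate the oracle, and no additive error accumulates (Lemma 4.3).

**Contributions.**

1. **Lifting with a loss independent of width.** Theorem 3.1 converts a quantum learner into a classical one with the same batch sizes, at loss $(Cr^2)^k$. It covers product distributions, and uniform permutations in the range stated above.
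2. **Quantum recovery of iterates.** For fixed $k$ and $r$ and $o(N)$ forward queries, Theorem 3.2 identifies the recoverable list size up to constants whenever it grows. Corollary 3.3 gives the threshold for equal batches, including for a single pair. Corollary 3.4 treats the model of [1] with quantum examples and a quantum batch.

**Organization.** Sections 2 and 3 give the model and the statements. The lifting theorem is proved in Section 4 and applied in Section 5. Sections 6 and 7 discuss earlier work and what remains open. Appendix A contains two short calculations.

## 2 Model and Notation

We identify an oracle $H:\mathcal X\to\mathcal Y$ with its edge set in the complete bipartite graph on the finite sets $\mathcal X$ and $\mathcal Y$. Elements of $\mathcal X$ are called *sites*. An edge *meets* a vertex set if one of its endpoints lies in that set. We write $(n)_j$ for the falling factorial.

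### 2.1 Oracles and query batches

In the **product model**, the entries $H(x)\sim\mu_x$ are independent, with arbitrary laws. In the **permutation model**, $\mathcal X$ and $\mathcal Y$ are two copies of $[N]$ and $H=\pi$ is a uniform bijection.

A query is a vertex $v$, and its answer $H(v)$ is the neighbor of $v$. Forward queries have $v\in\mathcal X$. In the permutation model, inverse queries $v\in\mathcal Y$ may or may not be permitted. Quantum access is given by $|v,w\rangle\mapsto|v,w+H(v)\rangle$, for a fixed abelian group structure on the answers.

A learner with *profile* $(b_1,\dots,b_r)$ makes at most $b_t$ parallel queries in round $t$. It performs arbitrary oracle-independent operations between rounds and finally outputs a classical answer $z$. The $b_t$ are positive integers, and $T=\sum_tb_t$.

Write the answer registers in the Fourier basis. A basis label $a$ for the query and answer registers then consists of vertices $v_j$ and characters $\chi_j$. A round multiplies this basis vector by

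$$\prod_j\chi_j(H(v_j))=\prod_{e\in H}\phi_a(e).\tag{2.1}$$

Here $|\phi_a(e)|=1$, and $\phi_a(e)=1$ unless $e$ meets $U_a=\{v_1,\dots,v_{b_t}\}$.

### 2.2 Local payoffs and iterate lists

**Definition 2.1 (Local payoff).** A *$k$-certificate* is a set of at most $k$ edges that forms a partial function in the product model, or a matching in the permutation model. A *$k$-local payoff* assigns to each answer $z$ in a finite set a function on edge sets of the form

$$u_z(L)=\sum_j\alpha_{z,j}\,\mathbf 1[L\text{ contains a member of }\mathcal C_{z,j}].$$

The sum is finite, $\alpha_{z,j}\ge0$, and each $\mathcal C_{z,j}$ is a family of $k$-certificates. The *value* of a learner is $\mathbb E\,u_z(H)$.

Acceptance by a verifier that receives $z$ and makes $k$ adaptive classical queries is $k$-local. The learner does not have to output the certificate.

**Definition 2.2 (Iterate list recovery, after [1]).** A learner with forward access to $\pi$ *recovers $m$ iterates* if it outputs $m$ pairs $(x_j,y_j)$ with distinct $x_j$ and with $y_j=\pi^k(x_j)$ for all $j$.

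The number of correct pairs in a list with distinct starts is a $k$-local payoff, however large $m$ is.

## 3 Main Results

**Theorem 3.1 (Round-preserving lifting).** *There is an absolute constant $C$ with the following property. Assume that:*

- *$k,r\ge1$ and the payoff is $k$-local;*
- *the oracle follows the product model, or the permutation model with $N\ge32\max\{rT,k\}$;*
- *$\mathcal Q$ is a quantum learner with profile $(b_1,\dots,b_r)$.*

*Then there is a classical learner $\mathcal A$, with the same profile and the same permitted query types, that makes fewer than $k+T/r$ queries in total and satisfies*

$$\operatorname{val}(\mathcal Q)\le(Cr^2)^k\operatorname{val}(\mathcal A).$$

For fixed $r$ and $k$, quantum access thus gains at most a constant factor. When every $b_t=1$, the classical learner makes at most $k$ queries. This special case gives the noninteractive form of the lifting theorems of [2, 3], up to a factor $C^k$. Appendix A.2 shows that the loss is optimal up to the value of $C$.

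For the application, put $\kappa_0(0)=N$ and $\kappa_j(0)=0$ for $j\ge1$, and define

$$\kappa_j(t)=\max\ \kappa_{j_0}(t-1)\prod_{i=1}^{\ell}\frac{\min\{b_t,\kappa_{j_i}(t-1)\}}{N}.\tag{3.1}$$

The maximum is over integers $\ell,j_0,\dots,j_\ell\ge0$ with $j_0+\dots+j_\ell+\ell=j$. Each term describes $\ell+1$ old paths joined by $\ell$ new edges.

**Theorem 3.2 (Quantum list capacity).** *Fix $k,r\ge1$, allow forward queries only, and let $\kappa=\kappa_k(r)$. There are constants $c',C'>0$, depending only on $k$ and $r$, such that the following hold.*

- ***Part 1 (Quantum lower bound).*** *If $N\ge32\max\{rT,k\}$, every quantum learner with profile $(b_1,\dots,b_r)$ recovers $m$ iterates with probability at most*
$$C'\left(\frac{\kappa+T/N}{m}+\frac1N\right).$$
- ***Part 2 (Classical upper bound).*** *If $T=o(N)$, $\kappa\to\infty$, and $m\le c'\kappa$, a classical learner with this profile recovers $m$ iterates with probability $1-o(1)$.*

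*Both parts remain true if round one is replaced by $b_1$ independent uniform labeled edges, or by $b_1$ quantum examples $N^{-1/2}\sum_x|x,\pi(x)\rangle$.*

**Corollary 3.3 (Equal batches).** *Fix $k,r\ge1$, and let $s=\lceil k/r\rceil$, $1\le m=o(N)$, and $b^*=(mN^{s-1})^{1/s}$. Consider $r$ rounds of $b$ forward queries. If $b=o(b^*)$, every quantum learner recovers $m$ iterates with probability $o(1)$. If $b=\omega(b^*)$, a classical learner does so with probability $1-o(1)$.*

**Corollary 3.4 (Examples followed by one batch).** *Fix $k\ge2$, and let $m\to\infty$ with $m=o(N)$. A learner with $q$ quantum examples and one batch of $b$ quantum forward queries recovers $m$ iterates with probability $o(1)$ in each of these cases:*

- *$b=O(m)$ and $q=o\big((mN^{k-2})^{1/(k-1)}\big)$;*
- *$b=o(m)$ and $q=o\big((mN^{k-1})^{1/k}\big)$.*

The classical learners of [1] attain these two scales with $b=m$ and $b=0$, respectively.

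**Proof architecture.** We pass through a classical game in which a repeated query receives a fresh answer and the player keeps all answers. Let $G$ be the value of this game. Proposition 4.5 bounds the quantum value by $O(r)^kG$. Proposition 4.6 makes a random $\Theta(1/r)$ fraction of the game's queries to the real oracle, at a second loss of $O(r)^k$. Theorem 3.2 then needs only classical counting.

## 4 Proof of the Lifting Theorem

The hypotheses of Theorem 3.1 are in force throughout this section. Put $\eta=1/(8r)$. In the permutation model put $n=\lfloor N/12\rfloor$, so that $n\ge N/24\ge k$.

### 4.1 Robust functions

For an edge set $L$, let $L_{[\rho]}$ retain each edge independently with probability $\rho$. Call a nonnegative function $W$ on edge sets *robust* if it is monotone and

$$\mathbb E\,W(L_{[\rho]})\ge\rho^kW(L)\qquad\text{for all }L\text{ and all }\rho\in[0,1].$$

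**Lemma 4.1 (Closure).** *Every $u_z$ is robust. Robustness is preserved by nonnegative combinations, by bounded suprema, and by passing from $W$ to $W(\cdot\cup F)$ for a fixed set $F$.*

*Proof.* A certificate contained in $L$ survives with probability at least $\rho^k$, and the defining inequality is linear in $W$. For suprema, use $\mathbb E\sup_iW_i\ge\sup_i\mathbb EW_i$. Finally, $L_{[\rho]}\cup F$ can be coupled to contain $(L\cup F)_{[\rho]}$. ∎

### 4.2 Slots and records

We purify the oracle, with one register holding $H(x)$ for each site $x$. Measuring these registers after the run gives the correct joint law of $(z,H)$. We group registers into disjoint *slots*.

- **Product model.** Register $x$ starts in the state $\sum_y\sqrt{\mu_x(y)}|y\rangle$. Add a spare register in the same state, which no query touches. There is one slot for each site $x$. Its first register is register $x$, and its second is the spare. A state is *admissible* if all spares are in their initial states.
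- **Permutation model.** The registers start in the state $(N!)^{-1/2}\sum_H|H\rangle$. There are $n$ slots, each an ordered triple $(x,x',x'')$ of sites. The $3n$ sites form a uniform sequence of distinct sites, chosen independently of the state. A state is *admissible* if it is supported on the span of the permutations.

At every time in the run, the reduced state of the oracle is admissible. This remains so after conditioning on a measurement of the learner's registers.

A *slot procedure* acts on the registers of one slot, may use private coins, and reports at most one edge, which must be at the slot's first site $x$. Let $S$ swap the first two registers. We use four procedures.

- $\mathsf{Read}$: measure the first register, obtain $y$, and report $(x,y)$.
- $\mathsf{Test}$: measure the observable $S$. If the outcome is $-1$, run $\mathsf{Read}$. Otherwise report nothing.
- $\mathsf{Cross}$: measure the *second* register, obtain $y$, and report $(x,y)$.
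- $\mathsf{Cross}_U$, for a set $U$ of permitted query vertices: run $\mathsf{Cross}$, and measure the third register to obtain $y''$. Keep the report only if $(x,y)$ or $(x'',y'')$ meets $U$. In the product model there is no third register, and the report is kept only if $x\in U$.

To obtain the **record** of a state, declare each slot *active* independently with probability $\eta$, run $\mathsf{Test}$ on the active slots, and collect the reports. The initial state is invariant under every slot's swap, so its record is empty.

We also need to describe a single slot after all the others have been processed. In the product model, an *environment* is a slot with any state on its two registers. In the permutation model, it consists of a set $A$ of at least $N/2+2$ sites and a state of their registers, supported on basis vectors with distinct entries. The slot is then a uniform ordered triple of distinct sites of $A$.

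**Lemma 4.2 (Slot replacement).** *Let $\mathsf A,\mathsf B$ be slot procedures and let $\lambda\ge1$. Assume that in every environment and for every edge $e$,*

$$\Pr[\mathsf A\text{ reports }e]\le\lambda\Pr[\mathsf B\text{ reports }e].$$

*Let $L^{\mathsf A}$ and $L^{\mathsf B}$ be the report sets obtained by running the respective procedure on all slots of an admissible state. Then $\mathbb EW(L^{\mathsf A})\le\lambda^k\,\mathbb EW(L^{\mathsf B})$ for every robust $W$.*

*Proof.* Let $\mathsf A'$ run $\mathsf A$ and keep its report with probability $1/\lambda$. Different slots report different edges, so robustness gives $\mathbb EW(L^{\mathsf A})\le\lambda^k\mathbb EW(L^{\mathsf A'})$.

Now replace $\mathsf A'$ by $\mathsf B$ one slot at a time. Procedures on different slots commute, so at each replacement we may run all other slots first. Condition on their sites and reports, and let $L$ be their report set.

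What remains is an environment. Indeed, in the permutation model $N-3n+3\ge N/2+2$ sites are left, and their registers still hold distinct entries. The outcome probabilities of the other slots do not depend on the position of the last slot. That slot is therefore uniform on the remaining sites and independent of their state.

The conditional expectation of $W$ is

$$W(L)+\sum_e\Pr[\text{the last slot reports }e]\,\big(W(L\cup\{e\})-W(L)\big).$$

Every difference is nonnegative, so the replacement cannot decrease this quantity. ∎

### 4.3 The effect of a batch on one slot

Fix a set $U$ of at most $b$ permitted query vertices. Fix phases $\phi(e)$ that equal $1$ on all edges not meeting $U$. Let $\Phi$ apply these phases to the first two registers of a slot, acting trivially on a spare.

Given an environment and an edge $e$, let $p_{\rm read}$, $p_{\rm test}$, $p_{\rm cross}$, and $p_U$ be the probabilities that the four procedures report $e$. Let $p'_{\rm test}$ be the probability that $\Phi$ followed by $\mathsf{Test}$ reports $e$.

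**Lemma 4.3 (One-slot inequalities).** *In every environment and for every edge,*

$$p_{\rm read}\le2p_{\rm cross}+8p_{\rm test},\tag{4.1}$$

$$p'_{\rm test}\le\Big(1+\frac1r+\frac{32rb}N\Big)p_{\rm test}+4r\,p_U.\tag{4.2}$$

*Proof.* Write $e=(x_0,y)$, and purify the environment's state to a vector $\psi$. For a vector $\xi$ that depends on the slot, define the seminorm

$$\|\xi\|_*^2=\mathbb E_{\rm slot}\big[\mathbf 1\{x=x_0\}\,\|\xi\|^2\big].$$

Let $\Pi$ project the first register onto $y$, and put $\Delta=\frac12\Pi(1-S)\psi$. Then

$$p_{\rm read}=\|\Pi\psi\|_*^2,\qquad p_{\rm cross}=\|\Pi S\psi\|_*^2,\qquad p_{\rm test}=\|\Delta\|_*^2.$$

Inequality (4.1) follows from the identity

$$\Pi\psi=\Pi S\psi+2\Delta.\tag{4.3}$$

For (4.2), we have $p'_{\rm test}=\|\Delta'\|_*^2$, where $\Delta'=\frac12\Pi(1-S)\Phi\psi$. Put $\Phi'=S\Phi S$. Both $\Phi$ and $\Phi'$ are diagonal unitaries, so $\Delta'=\frac12(\Phi\Pi\psi-\Phi'\Pi S\psi)$. Substituting (4.3) in the two possible ways gives

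$$\Delta'=\Phi\Delta+\tfrac12(\Phi-\Phi')\Pi S\psi=\Phi'\Delta+\tfrac12(\Phi-\Phi')\Pi\psi.\tag{4.4}$$

In both cases below we use $(\alpha+\beta)^2\le(1+1/r)\alpha^2+2r\beta^2$.

*Case 1: $e$ meets $U$.* Here $p_U=p_{\rm cross}$. The first form in (4.4) gives $\sqrt{p'_{\rm test}}\le\sqrt{p_{\rm test}}+\sqrt{p_U}$, which implies (4.2).

*Case 2: $e$ does not meet $U$.* In the product model, $\Phi$ is the identity on the slot of $x_0$, so $p'_{\rm test}=p_{\rm test}$.

In the permutation model, let $Q'$ and $Q''$ project onto the events that the edge at $x'$, respectively $x''$, meets $U$. If neither $(x_0,y)$ nor $(x',y')$ meets $U$, then neither do $(x_0,y')$ and $(x',y)$. On such a basis vector both $\Phi$ and $\Phi'$ act trivially. The second form in (4.4) therefore gives

$$\sqrt{p'_{\rm test}}\le\sqrt{p_{\rm test}}+\|Q'\Pi\psi\|_*=\sqrt{p_{\rm test}}+\|Q''\Pi\psi\|_*.\tag{4.5}$$

The equality holds because $x'$ and $x''$ are exchangeable and $\Pi\psi$ depends on neither. By (4.3),

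$$\|Q''\Pi\psi\|_*^2\le2\|Q''\Pi S\psi\|_*^2+8\|Q''\Delta\|_*^2.$$

Since $Q''$ commutes with $S$ and $e$ does not meet $U$, the first squared seminorm on the right equals $p_U$.

For the second, note that $\Delta$ does not depend on $x''$ and is supported on matchings. At most $b$ edges of a matching meet $U$. Averaging over the $|A|-2\ge N/2$ choices of $x''$ gives $\|Q''\Delta\|_*^2\le(2b/N)p_{\rm test}$. Hence

$$\|Q''\Pi\psi\|_*^2\le2p_U+\frac{16b}{N}p_{\rm test},$$

and squaring (4.5) proves (4.2). ∎

### 4.4 The resampling game

A *move* consists of distinct permitted query vertices $v_1,\dots,v_\ell$, together with a joint law for answers $w_1,\dots,w_\ell$. Its *width* is $\ell$, and its *outcome* is the set $F$ of edges $v_jw_j$. The law must satisfy the following conditions.

- In the product model, the answers are independent and $w_j\sim\mu_{v_j}$.
- In the permutation model, $\ell\le n$, the $\ell$ edges are always pairwise disjoint, and $\Pr[w_j=w\mid w_1,\dots,w_{j-1}]\le2/N$ for every $j$ and $w$.

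Answers in different moves need not be consistent with one another.

**Lemma 4.4 (Crossed reports form a move).** *In an admissible state, run $\mathsf{Test}$ on the active slots and $\mathsf{Cross}_U$ on the others, where $|U|\le T$. Let $L$ and $F$ be the two report sets. Given $L$, the law of $F$ is a mixture of outcome laws of moves of width at most $|U|$. If $\mathsf{Cross}$ is used in place of $\mathsf{Cross}_U$, the same holds without this width bound.*

*Proof.* In the product model, the spares of the inactive slots supply independent samples from their laws $\mu_x$, independently of $L$. This proves both claims in that model.

In the permutation model, condition on which slots are active and on their sites and outcomes. Measure all registers outside these slots, obtaining a matching $M$. This does not change the law of $F$. The inactive slots are now uniform disjoint triples of sites of $M$. Such a slot reports $(x,M(x'))$ in exactly two cases:

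1. $x\in U$, or $(x'',M(x''))$ meets $U$. Regard $x$ as the query and $M(x')$ as the answer.
2. Case 1 fails and $M(x')\in U$. Regard $M(x')$ as the query and $x$ as the answer.

Case 2 arises only if inverse queries are permitted. The reports are pairwise disjoint. Every reporting slot contains an edge of $M$ that meets $U$, so at most $|U|$ slots report.

Condition further on which slots report, and on their cases and query vertices. To bound the law of one answer given the earlier ones, also fix all other slots and this slot's third site. In case 1, $x'$ is uniform on the unused sites. In case 2, $x$ is uniform on the unused sites outside $U$. Each of these sets has at least $N-3n-T\ge N/2$ elements, so every answer has conditional probability at most $2/N$.

For $\mathsf{Cross}$, treat every inactive slot as in case 1. ∎

In the **resampling game**, a player adaptively makes $r$ moves, of widths at most $b_1,\dots,b_r$. The player then chooses $z$ and one final move of any allowed width. The payoff is $u_z$ applied to the union of all $r+1$ outcomes. The value functions are

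$$W_r(L)=\sup_{z,\ \text{move}}\mathbb E\,u_z(L\cup F),\qquad W_{t-1}(L)=\sup_{\text{move of width}\le b_t}\mathbb E\,W_t(L\cup F).$$

They are robust by Lemma 4.1. The value of the game is $G=W_0(\emptyset)$.

**Proposition 4.5 (From quantum queries to the game).** *For an absolute constant $C_1$, we have $\operatorname{val}(\mathcal Q)\le(C_1r)^kG$.*

*Proof.* Let $L_t$ be the record of the oracle's reduced state after round $t$ of the undisturbed run. Operations on the learner's registers alone do not affect its law, and $L_0=\emptyset$.

Consider round $t$. Decompose the oracle's state before the round as a mixture of states $\varrho_a$, according to the label $a$ in (2.1). The round is controlled by $a$. Its effect on the reduced state is therefore to apply the phases $\phi_a$ to each $\varrho_a$, one register at a time. Phases on untested registers do not affect the record.

Fix $a$ and compare the following procedures on $\varrho_a$.

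- $\mathsf A$: with probability $\eta$, apply $\Phi$ and run $\mathsf{Test}$. Otherwise report nothing.
- $\mathsf B$: with probability $\eta$, run $\mathsf{Test}$. Otherwise run $\mathsf{Cross}_{U_a}$.

Put $\lambda_t=1+1/r+32rb_t/N$ in the permutation model. In the product model put $\lambda_t=1+1/r$, since the proof of (4.2) does not use the last term there. As $4r\eta=1/2\le1-\eta$, we obtain

$$\eta\,p'_{\rm test}\le\lambda_t\big(\eta\,p_{\rm test}+(1-\eta)p_{U_a}\big).$$

Apply Lemma 4.2, then Lemma 4.4, and average over $a$:

$$\mathbb EW_t(L_t)\le\lambda_t^k\,\mathbb EW_t(L_{t-1}\cup F)\le\lambda_t^k\,\mathbb EW_{t-1}(L_{t-1}).$$

We have $\prod_t\lambda_t\le e^2$, using $32rT\le N$ in the permutation model. Thus

$$\mathbb EW_r(L_r)\le e^{2k}G.\tag{4.6}$$

Now condition on the output $z$, and let $D$ be the result of running $\mathsf{Read}$ on every slot. In the product model, $D=H$. In the permutation model, $D$ is a uniform $n$-subset of $H$, given $(z,H)$. It contains any specified $j\le k$ edges of $H$ with probability

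$$\frac{(n)_j}{(N)_j}\ge\Big(\frac n{eN}\Big)^j\ge66^{-k}.$$

In both models, therefore, $\operatorname{val}(\mathcal Q)\le66^k\,\mathbb Eu_z(D)$.

By (4.1), $p_{\rm read}\le64r\big(\eta\,p_{\rm test}+(1-\eta)p_{\rm cross}\big)$. Lemmas 4.2 and 4.4, applied for each $z$, give

$$\mathbb Eu_z(D)\le(64r)^k\,\mathbb Eu_z(L_r\cup F)\le(64r)^k\,\mathbb EW_r(L_r).$$

Combining this with (4.6) proves the proposition. ∎

### 4.5 Returning to a single oracle

**Proposition 4.6 (From the game to classical queries).** *For an absolute constant $C_2$, there is a classical learner $\mathcal A$ with profile $(b_1,\dots,b_r)$ that makes fewer than $k+T/r$ queries, all of permitted types, and satisfies $G\le(C_2r)^k\operatorname{val}(\mathcal A)$.*

*Proof.* Fix a strategy for the game with value at least $G/2$. *Select* each of its queries independently with probability $1/(2r)$. We treat the permutation model first.

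*Coupling.* Process the game's queries in order while building a matching $P$. There are at most $T+n\le N/2$ queries. Consider a query $v$ with game answer $w$, and let $\nu$ be the law of $w$ given the game so far. If $v$ is unselected or is already matched in $P$, leave $P$ unchanged.

Otherwise, let $R$ be the set of unmatched vertices on the opposite side, so that $N/2\le|R|\le N$. Toss a fair coin. If it shows heads and $w\in R$, set $w^*=w$. If not, make a *correction draw* $w^*\in R$ with probabilities

$$\frac{1/|R|-\nu(w^*)/2}{1-\nu(R)/2}\in[0,4/N].\tag{4.7}$$

Add the edge $vw^*$ to $P$. The game itself continues with $w$.

Given the selection coins and all earlier steps, $w^*$ is uniform on $R$. This is exactly lazy sampling of a permutation. A uniform completion $H$ of the final $P$ is therefore a uniform permutation.

*The learner.* In round $t$, the learner submits the selected queries of the current move as one batch and then processes the move in order. Where the coupling requires $w^*$, the learner uses the real answer and samples $w$ from its conditional law given $w^*$. Elsewhere it samples $w$ from $\nu$. This reproduces the joint law of the game and $H$. The final move follows the choice of $z$, so the learner does not execute it.

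If a batch would bring the total number of queries to $k+T/r$ or more, the learner stops and outputs an arbitrary answer. Let $\mathcal E$ be the event that this does not happen. The learner's value is at least $\mathbb E[\mathbf 1_{\mathcal E}\,u_z(H)]$.

*Survival of a certificate.* In the coupling, condition on the whole game transcript. The selection coins and the fair coins remain independent with their original laws. Let $\sigma$ be a $k$-certificate contained in the union of the outcomes. For each edge of $\sigma$, *designate* one query that produced it. Call any other query a *rival* if its game edge shares a vertex with $\sigma$.

Every outcome is a matching, so there are at most $2k(r+1)\le4kr$ rivals. With probability at least

$$(4r)^{-k}\Big(1-\frac1{2r}\Big)^{4kr}\ge(64r)^{-k},$$

all designated queries are selected and have heads, and no rival is selected. Independently, Markov's inequality shows that with probability at least $1/2$, fewer than $T/r$ of the remaining queries in the first $r$ moves are selected. Together these events imply $\mathcal E$.

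Fix such coins. Suppose that no correction draw lands on a vertex of $\sigma$. Then only designated queries match vertices of $\sigma$, and each of them adds its own edge to $P$. By (4.7), all correction draws avoid $\sigma$ with probability at least $(1-4k/N)^{N/2}\ge e^{-4k}$. Hence

$$\Pr[\sigma\subseteq H\text{ and }\mathcal E\mid\text{transcript}]\ge\tfrac12(64e^4r)^{-k}.\tag{4.8}$$

In the product model, a selected query at an unassigned site $v$ simply assigns $H(v)=w$. Sites still unassigned at the end are sampled independently. Rivals are the other queries at sites of $\sigma$, and there are at most $k$ of them per move. No correction draws are needed, so the same argument gives (4.8).

Apply (4.8) to one certificate for each satisfied term of $u_z$, and average over transcripts. This gives $\operatorname{val}(\mathcal A)\ge\frac14(64e^4r)^{-k}G$. ∎

*Proof of Theorem 3.1.* Combine Propositions 4.5 and 4.6, and take $C=C_1C_2$. ∎

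## 5 Iterates under Arbitrary Batch Sizes

In this section we view $\pi$ as a directed graph on a single copy of $[N]$. For a classical learner, $M_t$ denotes the set of edges revealed in the first $t$ rounds. A path of length zero is a single vertex.

### 5.1 Proof of the quantum lower bound

**Lemma 5.1 (Classical path moments).** *Let $T\le N/2$. For a tuple $\mathbf j=(j_1,\dots,j_d)$ of nonnegative integers with sum $J$, let $Z_{\mathbf j}(t)$ count ordered tuples of vertex-disjoint simple paths in $M_t$ with these lengths. Every classical learner with forward queries satisfies*

$$\mathbb EZ_{\mathbf j}(t)\le4^{tJ}\prod_i\kappa_{j_i}(t).$$

*Proof.* We use induction on $t$, and the case $t=0$ is immediate. For the inductive step, specify which of the $J$ edge positions are first revealed in round $t$. There are $2^J$ choices.

Deleting these edges leaves vertex-disjoint paths of $M_{t-1}$. The tuple of these pieces determines the deleted edges. Given the history and the batch, $\ell$ specified new edges are all revealed with probability at most $(2/N)^\ell$.

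A piece that is followed by a new edge must end in the batch. By injectivity, its last vertex determines it, so it has at most $b_t$ choices. Use this bound for each such piece whose length $j$ satisfies $b_t\le\kappa_j(t-1)$. Bound the expected number of tuples of all remaining pieces by the induction hypothesis.

For each original path, the resulting factors form one of the terms in (3.1). Each choice of new positions thus contributes at most $2^J4^{(t-1)J}\prod_i\kappa_{j_i}(t)$. Summing over the choices completes the induction. ∎

*Proof of Theorem 3.2, Part 1.* Let the payoff be the number of correct pairs if the starts are distinct, and zero otherwise. For a classical learner, we divide the output starts into three classes.

- *The $k$-walk from the start is revealed and simple.* By Lemma 5.1, the expected number of such starts is at most $4^{rk}\kappa$.
- *The walk is revealed and not simple.* The start then lies on a revealed cycle of length at most $k$. Exposing the answers one at a time, each closes a cycle with conditional probability at most $2/N$. The expected number of such starts is at most $2kT/N$.
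- *The walk is not fully revealed.* We use the last-fresh-edge argument of [1]. Follow the walk, exposing at most $k$ new edges. If it ends at the reported vertex $y$, the last new edge must enter the first vertex of the maximal path of $M_r$ containing $y$. (If $y$ lies on a revealed cycle, it cannot be reached.) This has conditional probability at most $k/(N-T-k)\le2k/N$.

The classical value is therefore at most $4^{rk}\kappa+2k(T+m)/N$. A quantum learner with success probability $p$ has value at least $pm$, so Theorem 3.1 gives the claim. Examples of either kind can be prepared by one round of queries, which covers those variants. ∎

### 5.2 Proof of the classical upper bound

*Proof of Theorem 3.2, Part 2.* It suffices to show that every subsequence of values of $N$ has a further subsequence along which the claim holds. We may therefore assume that each $\kappa_j(t)$ with $j\le k$ and $t\le r$ either is bounded or tends to infinity.

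Call the maximal paths of $M_t$ its *chains*. Isolated vertices count as chains and cycles do not. We show by induction that, whenever $\kappa_j(t)\to\infty$, the learner has at least $c_t\kappa_j(t)$ chains of length at least $j$ after round $t$, with probability $1-o(1)$. Here $c_t\in(0,1/2]$ depends only on $k$ and $t$. The base case holds with $c_0=1/2$.

For each $j\le k$ with $\kappa_j(t)\to\infty$, take a maximizer in (3.1). Put

$$a_0=\kappa_{j_0}(t-1),\qquad a_i=\min\{b_t,\kappa_{j_i}(t-1)\}\quad(1\le i\le\ell).$$

Every $a_i$ is at most $N$, and $\kappa_j(t)=N\prod_{i=0}^\ell(a_i/N)$. Hence $a_i\ge\kappa_j(t)\to\infty$.

Let $\gamma=c_{t-1}/(k+1)^2$. Choose a set $S_{j,i}$ of $\lfloor\gamma a_i\rfloor$ chains, each of length at least $j_i$. There are at most $(k+1)^2$ sets in all, and each has at least $c_{t-1}a_i$ eligible chains. Choosing the sets in increasing order of size therefore lets us make them all disjoint. Query the last vertex of every chain in a set with $i\ge1$. This takes at most $b_t/2$ queries.

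Given $M_{t-1}$, the permutation induces a uniform bijection from the last vertices of the chains to their first vertices. Each first vertex is hit by the batch with probability at most $2T/N=o(1)$. With probability $1-o(1)$, at most half of each set is hit.

Fix $j$. Expose the successors of the chains in $S_{j,\ell}$, then the successors of the chains reached in $S_{j,\ell-1}$, and so on. Suppose that $h$ chains have been reached in $S_{j,i}$ and at most half of $S_{j,i-1}$ has been hit so far. The number reached next in $S_{j,i-1}$ is hypergeometric, with mean at least $h|S_{j,i-1}|/(2N)$ and variance at most its mean.

These means are $\Omega(\kappa_j(t))$, so Chebyshev's inequality applies at each stage. With probability $1-o(1)$, the number of sequences that reach $S_{j,0}$ is at least

$$|S_{j,\ell}|\prod_{i<\ell}\frac{|S_{j,i}|}{4N}\ge c_t\kappa_j(t).$$

They end in distinct unqueried chains. They therefore lie in distinct chains of $M_t$, each of length at least $j$. This completes the induction. After round $r$, the learner outputs one pair from each of $m\le c_r\kappa$ chains of length at least $k$.

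In round one, any $b_1/2$ distinct sites chosen independently of $\pi$ will do. Since $b_1=o(N)$, a sample of $b_1$ uniform edges contains that many with probability $1-o(1)$, and the rest can be discarded. Measuring quantum examples produces such a sample. ∎

*Proof of Corollaries 3.3 and 3.4.* For equal batches, Appendix A.1 gives $\kappa=b^s/N^{s-1}$. If $b=o(b^*)$, then $\kappa=o(m)$ and $T=o(N)$, so Part 1 applies. If $b=\omega(b^*)$, reduce $b$ so that it is $o(N)$ while remaining $\omega(b^*)$, and apply Part 2.

For the profile $(q,b)$, we may assume $q,b\ge1$. Under either hypothesis of Corollary 3.4 we have $q+b=o(N)$, and (A.1) gives $\kappa=o(m)$. Part 1 applies again. ∎

**Remark 5.2 (An example with inverse queries).** Fix $k\ge2$, and consider finding $k$ distinct inputs with the same value of $x+\pi(x)\bmod N$. Allow $r$ rounds of $b$ queries in both directions. Append $k$ verifying queries to the classical learner of Theorem 3.1. Each new edge has any prescribed sum with conditional probability at most $2/N$, so that learner succeeds with probability at most $\binom{b+2k}{k}(2/N)^{k-1}$. Constant quantum success thus requires $r^2b=\Omega(N^{1-1/k})$.

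## 6 Related Work and Model Boundary

**Lifting theorems.** Yamakawa and Zhandry [2] reduce a $T$-query quantum algorithm to a $k$-query classical one at loss $(2T+1)^{2k}$, using measure-and-reprogram [5]. Cojocaru, Hhan, Liu, Yamakawa, and Yun [3] extend this to permutations and ideal ciphers. Cojocaru, Garay, Liu, and Song [4] improve the dependence on $k$ by allowing a quantum simulator. These are the closest results to Theorem 3.1. Their losses depend on the total query count, and their statements do not preserve parallel rounds. The theorems of [2, 3] also cover interactive games, which we do not treat. Our random selection of real queries in Proposition 4.6 adapts their guessing step.

**Recording queries.** Tracking a learner's knowledge inside a purified oracle is Zhandry's idea [6]. Chung, Fehr, Huang, and Liao [7] develop it for parallel queries, using database properties supplied separately for each problem. They and Blocki, Lee, and Zhou [8] prove hash-chain lower bounds that, unlike ours, remain useful for very long chains. Carolan [9] introduced compressed permutation oracles, and Carolan and Majenz [10] proved error $O(T/\sqrt N)$ for them. The swap test is standard [11], and exchanging two outputs of a permutation is used for reprogramming in [3, 12].

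**Shallow quantum algorithms.** Blanc, Docter, Strassle, and Tan [13] simulate constant-round quantum decision algorithms on most inputs with polynomially many classical queries. They also announce a round-preserving version with $T^{O(r)}$ queries. Such overhead does not preserve threshold exponents. For search with long certificates, one quantum round can already give an exponential advantage [14].

| Result | Oracle | Simulator | Loss |
|---|---|---|---|
| [2] | function | $k$ classical queries | $(2T+1)^{2k}$ |
| [3] | permutation or cipher | $k$ classical queries | $(8T+1)^{2k}/(1-k^2/N)$ |
| [4] | function | $k$ quantum queries | $4^k\binom{T+k}{k}^2$ |
| Theorem 3.1 | product, or permutation with $N\ge32\max\{rT,k\}$ | same profile, fewer than $k+T/r$ classical queries | $(Cr^2)^k$ |

## 7 Discussion and Open Problems

For a fixed number of rounds and a fixed certificate size, every classical bound on a local payoff is also a quantum bound, up to a constant factor and within the range of Theorem 3.1. Counting revealed walks therefore gives the right order for quantum learners, although their queries reveal no walks.

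**Limitations.** The classical learner depends on the payoff and need not be efficient. The bound is multiplicative, so it says nothing about a small advantage over probability $1/2$. Three questions remain open.

1. *Leading constants.* The classical thresholds of [1] are sharp, while ours hold up to constants. In particular, we do not obtain their second branch for $b=m-h$ with $h=o(m)$, which depends on the exact deficit.
2. *Long chains.* The loss is exponential in $k$. A quantum form of Corollary 3.3 for $k$ polynomial in $N$ needs a further idea.
3. *Trading loss for width.* Can the loss be reduced to $C^k$ by giving the classical learner $r$ rounds of width $O(rb)$?

## Appendix A. Algebraic Checks and Optimality of the Loss

### A.1 Evaluating the recursion

Suppose that every $b_t$ equals $b\le N$. We claim that $\kappa_j(t)=N(b/N)^{\lceil j/t\rceil}$ for $t\ge1$. For $t=1$, the only nonzero term in (3.1) has all $j_i=0$ and $\ell=j$.

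For $t\ge2$, the induction hypothesis shows that each term equals $N(b/N)^{e_0+\dots+e_\ell}$, where

$$e_0=\Big\lceil\frac{j_0}{t-1}\Big\rceil,\qquad e_i=\max\Big\{1,\Big\lceil\frac{j_i}{t-1}\Big\rceil\Big\}\quad(i\ge1).$$

Since $j_0\le te_0$ and $j_i+1\le te_i$, the exponent is at least $\lceil j/t\rceil$. Equality is attained with $j_0=0$, $\ell=\lceil j/t\rceil$, and all $j_i\le t-1$.

For the profile $(q,b)$ with $q,b\le N$, we have $\kappa_j(1)=q^j/N^{j-1}$. Separate the term with $\ell=0$, the term with $\ell=1$ and $j_0=0$, and all remaining terms. This gives

$$\kappa_k(2)\le\max\left\{\frac{q^k}{N^{k-1}},\ \min\Big\{b,\frac{q^{k-1}}{N^{k-2}}\Big\},\ \frac{b(q+b)}N\right\}.\tag{A.1}$$

### A.2 Optimality of the loss

Take $k$ large blocks of sites, and mark each site independently with probability $p=1/(100r^2)$. The task is to output one marked site from every block. This payoff is $k$-local. Let every $b_t=k$.

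If the marked fraction of a block is $\sin^2\theta$, then $r$ Grover iterations find a marked site with probability $\sin^2((2r+1)\theta)$ [15]. In a sufficiently large block, this fraction lies in $[p/2,2p]$ with probability at least $1/2$. Running the $k$ searches in parallel therefore succeeds with probability at least $c^k$, for an absolute constant $c>0$.

A classical learner with fewer than $k+T/r=2k$ queries names at most $3k$ sites, counting its outputs. Exposing these sites in order shows that it succeeds with probability at most $\binom{3k}{k}p^k\le(8p)^k$. The ratio of the two values is at least $(cr^2)^k$, for every $k$ and $r$.
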